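# Proper Composite Representations of Multiclass Losses: Existence, Stability and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a multiclass loss is a proper loss composed with an invertible link, and how far from that form it can be. We give a necessary and sufficient condition for the existence of such a representation, with no regularity assumptions. It extends and corrects the characterisation of Williamson, Vernet and Reid (2016). We then determine the uniform distance from a continuous loss to the strictly proper composite losses. For measurable links the distance is exactly half of an admissibility defect. For continuous links and coercive losses on $\mathbb R^{n-1}$, it is given by that defect and one topological defect, up to a factor depending only on the number $n$ of classes. This characterises the uniform limits of strictly proper composite losses among coercive losses. Finally, for $n\ge7$ the existence of a representation with a continuous link is undecidable, even for piecewise quadratic losses.

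**Keywords:** Proper losses, Multiclass losses, Link functions, Admissibility, Stability, Cell-like maps, Undecidability

## 1. Introduction

A learning algorithm usually outputs scores, while its user often wants probabilities. A *proper composite* loss connects the two: an invertible link identifies each score with a probability vector, and a proper loss judges that vector. Losses are seldom presented in this form, so one needs a way to recognise it.

Williamson et al. (2016, Proposition 18) proposed a test based on the set of attainable loss vectors. It says that a continuous loss is proper composite exactly when each such vector has a unique supporting hyperplane with normal in the simplex. We will see that this condition is neither necessary nor sufficient, and that no test based on that set alone can be correct. We replace it with an exact criterion that applies to every loss.

An exact criterion does not say how badly a loss fails. Changing a loss uniformly by $\varepsilon$ changes the risk of every predictor, under every distribution, by at most $\varepsilon$. It is therefore natural to ask for the smallest change that makes a loss strictly proper composite. Our central result is that, for continuous links and every continuous coercive loss $\ell$ on $\mathbb R^{n-1}$,

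$$\max\Big\{\frac{\delta(\ell)}2,\frac{\tau(\ell)}4\Big\}\ \le\ \operatorname{dist}_C(\ell)\ \le\ \frac{\delta(\ell)}2+C_n\tau(\ell).$$

Here $\delta$ measures how far a prediction can be from being optimal for any distribution, and $\tau$ measures how much the parametrisation folds. If links need only be measurable, the distance is exactly $\delta(\ell)/2$.

The topological ingredient cannot be replaced by an elementary condition on supporting hyperplanes. Such conditions are decidable for piecewise polynomial losses. We show that, with seven or more classes, both the existence of a continuous link and the vanishing of the distance are undecidable.

### 1.1 Previous Work

The binary theory is due to Buja et al. (2005) and Reid and Williamson (2010). The closest work to ours is Williamson et al. (2016), which also introduced strong admissibility. Cranko et al. (2019) carried the representation to infinite-dimensional settings, and Wang and Scott (2024) studied a class of smooth convex margin losses with invertible links. We know of no earlier estimate of the distance from a general loss to the proper composite ones. Table 1 summarises the comparison.

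| Attribute | Williamson et al. (2016) | Present paper | Ref. |
|---|---|---|---|
| Losses covered by the existence criterion | Continuous | Arbitrary | §3.1 |
| Validity of the criterion | Strict case, for injective losses | Strict and non-strict cases | §3.2 |
| Distance, measurable links | Not considered | Exact formula | §4.1 |
| Distance, continuous links | Not considered | Two-sided linear bound for coercive losses | §4.2 |
| Uniform limits | Not considered | Characterised for coercive losses | §5 |
| Existence of a continuous link | Not treated separately | Undecidable for $n\ge7$ | §6 |

Table 1: Results on the existence of proper composite representations.

Several of our tools are established ones. Lemma 6 combines the conjugate construction of losses (Duchi et al., 2018; Blondel et al., 2020) with log-sum-exp smoothing (Nesterov, 2005), which Zhang et al. (2009) applied to the multiclass hinge loss. The topological argument rests on the $\alpha$-approximation theorem of Chapman and Ferry (1979), which extends a theorem of Siebenmann (1972) on cell-like maps. The undecidability result is a reduction from Novikov's theorem on recognising spheres.

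### 1.2 Outline

Section 2 fixes notation. Section 3 gives the exact criterion, §4 the distance estimates, and §5 their consequences. Section 6 treats undecidability and §7 concludes. Appendix A states the results we use from topology, and Appendix B contains the longer proofs.

## 2. Formal Setup

Let $n\ge2$ and $d:=n-1$. The probability simplex in $\mathbb R^n$ is $\Delta^n$, its vertices are $e_i$, and its relative interior is $\mathring\Delta^n$. The all-ones vector is $\mathbf 1$, and $\mathfrak c$ is the cardinality of $\mathbb R$.

A *loss* is a map $\ell:\mathcal V\to\mathbb R^n_+$ on a nonempty set of predictions. Its conditional risk and conditional Bayes risk are

$$L(p,v):=p\cdot\ell(v),\qquad \underline L(p):=\inf_{v\in\mathcal V}L(p,v),\qquad p\in\Delta^n.$$

The function $\underline L$ is continuous. It is upper semicontinuous as an infimum of linear functions, and lower semicontinuous as a finite concave function on a simplex (Rockafellar, 1970, Theorem 10.2).

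Throughout, $P$ is either $\Delta^n$ or $\mathring\Delta^n$. The second choice accommodates log loss and prediction spaces such as $\mathbb R^d$. A loss $\lambda:P\to\mathbb R^n_+$ is *proper* if $p\cdot\lambda(p)\le p\cdot\lambda(q)$ for all $p,q\in P$, and *strictly proper* if equality forces $p=q$. For example, the square loss $\ell^{\rm sq}_i(p)=\|e_i-p\|_2^2\in[0,2]$ is strictly proper.

A *(strictly) proper composite representation* of $\ell$ on $P$ is a factorisation $\ell=\lambda\circ\psi^{-1}$, where $\lambda$ is (strictly) proper and the *link* $\psi:P\to\mathcal V$ is a bijection. Put

$$B(p):=\{v:L(p,v)=\underline L(p)\},\qquad N(v):=\{p\in P:v\in B(p)\}.$$

A bijection $\psi$ is the link of a representation exactly when $\psi(p)\in B(p)$ for all $p\in P$.

A prediction $v$ is *admissible* if $\ell(u)\le\ell(v)$ coordinatewise implies $\ell(u)=\ell(v)$. It is *strongly admissible* if $v\in B(p)$ for some $p\in\Delta^n$.

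Let $H:=\{\theta\in\mathbb R^n:\mathbf 1\cdot\theta=0\}$ and let $\pi$ be the orthogonal projection onto $H$. The oscillation $\operatorname{osc}(x):=\max_ix_i-\min_ix_i$ is a norm on $H$, and $\operatorname{osc}(x)=\operatorname{osc}(\pi x)$. A map $f$ between finite-dimensional normed spaces is *coercive* if $\|f(v)\|\to\infty$ as $\|v\|\to\infty$. Losses are compared by $\|\ell-\tilde\ell\|:=\sup_v\|\ell(v)-\tilde\ell(v)\|_\infty$.

## 3. Exact Existence of the Representation

### 3.1 Arbitrary Losses

A link is a perfect matching between distributions and their optimal predictions. Linearity of the risk makes this infinite matching problem tractable.

**Lemma 1** *Suppose $p\ne q$ and $B(p)\cap B(q)\neq\emptyset$. Then $B(r)=B(p)\cap B(q)$ for every $r$ in the open segment $(p,q)$.*

**Proof** Write $r=\alpha p+(1-\alpha)q$. Then $L(r,v)\ge\alpha\underline L(p)+(1-\alpha)\underline L(q)$, with equality exactly on the nonempty set $B(p)\cap B(q)$. ∎

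**Proposition 2** *A loss $\ell:\mathcal V\to\mathbb R_+^n$ has a proper composite representation on $P$ if and only if the following conditions hold:*

1. *$|\mathcal V|\le\mathfrak c$, and $B(p)$ and $N(v)$ are nonempty for all $p\in P$ and $v\in\mathcal V$;*
2. *for distinct $p,q\in P$, the set $B(p)\cap B(q)$ is empty or has cardinality $\mathfrak c$; and*
3. *for each $p\in P$, at most one $v$ satisfies $N(v)=\{p\}$.*

*It has a strictly proper composite representation if and only if all the sets $B(p)$ and $N(v)$ are singletons. This is also exactly when there is one and only one link.*

**Proof** ($\Rightarrow$) Let $\psi$ be a link. Condition 1 is immediate. If $B(p)\cap B(q)$ is nonempty, then by Lemma 1 the link maps $(p,q)$ injectively into it, which gives condition 2. If $N(v)=\{p\}$ then $v=\psi(p)$, which gives condition 3.

($\Leftarrow$) Let $\mathcal V_0$ be the set of $v$ for which $N(v)$ is a singleton, and let $P_0:=\bigcup_{v\in\mathcal V_0}N(v)$. By condition 3, pairing $v$ with the element of $N(v)$ is a bijection $\mathcal V_0\to P_0$.

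Consider the bipartite graph on $P\setminus P_0$ and $\mathcal V\setminus\mathcal V_0$ with an edge whenever $v\in B(p)$. We claim that every vertex has $\mathfrak c$ neighbours.

If $v\notin\mathcal V_0$, take distinct $p,q\in N(v)$. For $r\in(p,q)$, the set $B(r)=B(p)\cap B(q)$ contains $v$ and misses $\mathcal V_0$. Hence $(p,q)\subseteq N(v)\setminus P_0$.

If $p\notin P_0$, take $v\in B(p)$. Then $N(v)$ contains some $q\ne p$. By condition 2, the set $B(p)\cap B(q)\subseteq B(p)\setminus\mathcal V_0$ has cardinality $\mathfrak c$. This proves the claim.

Well-order the vertices so that each has fewer than $\mathfrak c$ predecessors. Proceed through them, matching each vertex that is still unmatched to an unmatched neighbour. Such a neighbour exists, because fewer than $\mathfrak c$ vertices have been used at any stage. Together with the pairing of $\mathcal V_0$ and $P_0$, this gives a link.

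For the last assertions, if all $B(p)$ and $N(v)$ are singletons then they define the only link, and the associated loss is strictly proper. Suppose instead that a link $\psi$ exists and some $B(p)$ or $N(v)$ is not a singleton. Then $B(p)\cap B(q)\ne\emptyset$ for some $p\ne q$. By Lemma 1 there are distinct $r,s$ with $B(r)=B(s)$. Thus $\psi(s)\in B(r)$, so $\ell\circ\psi$ is not strictly proper. Exchanging $\psi(r)$ and $\psi(s)$ gives a second link. ∎

The proof does not use finiteness of the label set. It applies to any convex family of $\mathfrak c$ distributions under which the risks are finite. It does not guarantee a measurable link; we return to measurability in §4.1.

### 3.2 Comparison with the Geometric Criterion

Here $P=\Delta^n$. Williamson et al. (2016) call $\ell(\mathcal V)$ *$\Delta^n$-smooth* if each of its points minimises $x\mapsto p\cdot x$ over $\ell(\mathcal V)$ for exactly one $p$. They call it *$\Delta^n$-strictly convex* if each $p$ has exactly one minimiser. (We read their hyperplanes as supporting from below, as in their proofs.) Their Proposition 18 equates smoothness with the existence of a representation, and both properties together with the existence of a strictly proper one.

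Let $b(t):=((1-t)^2,t^2)$, whose risk is minimised only at $t=p_1$. The following binary losses are continuous.

- *Smoothness is not necessary.* The loss $p\mapsto b(\max\{p_1,\frac12\})$ is proper, but $b(\frac12)$ is optimal for every $p$ with $p_1\le\frac12$.
- *Smoothness is not sufficient, even for injective losses.* For $v\in[0,2]$, let $c(v)$ be $v-\frac12$ clipped to $[0,1]$, and let $\ell(v):=b(v-c(v))+(1-c(v),c(v))$. Then $v$ is optimal exactly when $p_1=v-c(v)$. The image is smooth, but condition 3 fails at $p_1=\frac12$.
- *The image does not determine the answer.* The losses $b(v)$ on $[0,1]$ and $b(|v|)$ on $[-1,1]$ have the same image. Only the first has a representation.

The strict half of their proposition does hold for injective losses, and their proof uses injectivity. For injective losses on compact spaces, no other case admits a continuous link, as we now show.

**Lemma 3** *Suppose $\lambda:\Delta^n\to\mathbb R^n_+$ is continuous and proper, and $p\cdot\lambda(q)=p\cdot\lambda(p)$. Then $\lambda$ is constant on $[p,q]$. In particular, the level sets of $\lambda$ are convex.*

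**Proof** Assume $p\ne q$ and take $r,s\in(p,q)$. Lemma 1, applied to $\lambda$, shows that $s$ is optimal for $r$. For $w\in\Delta^n$ and $\alpha\in(0,1)$, put $r_\alpha:=(1-\alpha)r+\alpha w$. Then

$$r_\alpha\cdot(\lambda(r_\alpha)-\lambda(s))\le0\le r\cdot(\lambda(r_\alpha)-\lambda(s)),$$

so $w\cdot\lambda(r_\alpha)\le w\cdot\lambda(s)$. Letting $\alpha\to0$ and then exchanging $r$ and $s$ gives $\lambda(r)=\lambda(s)$. Continuity covers the endpoints. ∎

**Corollary 4** *Suppose $\mathcal V$ is a compact metric space and $\ell$ is continuous and injective. Then $\ell$ has a representation on $\Delta^n$ with a continuous link if and only if $\ell(\mathcal V)$ is both $\Delta^n$-smooth and $\Delta^n$-strictly convex.*

**Proof** For injective $\ell$, the two properties say that all $N(v)$ and $B(p)$ are singletons. The resulting link has closed graph, so it is continuous. Conversely, if $\psi$ is a continuous link then $\ell\circ\psi$ is injective, and hence strictly proper by Lemma 3. Now apply Proposition 2. ∎

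## 4. The Distance to the Strictly Proper Composite Losses

We consider the infimum of $\|\ell-\lambda\circ\psi^{-1}\|$ over strictly proper $\lambda$ and links $\psi$, in two categories.

- For $\operatorname{dist}_B(\ell)$, the loss $\lambda$ is Borel on $P$ and $\psi$ is a Borel isomorphism.
- For $\operatorname{dist}_C(\ell)$, the loss $\lambda$ is continuous on $\mathring\Delta^n$ and $\psi$ is a homeomorphism.

Allowing merely proper $\lambda$ changes neither infimum, since one can add a small multiple of square loss. The distances, and the defects defined below, may be infinite.

**Definition 5** *The admissibility defect of $\ell$ is*

$$\delta(\ell):=\sup_{v\in\mathcal V}\ \min_{p\in\Delta^n}\big(L(p,v)-\underline L(p)\big).$$

Thus $\delta(\ell)=0$ exactly when every prediction is strongly admissible. Suppose $\tilde\ell$ is proper composite. Each $v$ is optimal for $\tilde\ell$ under some $p$, and for that $p$ we have $L(p,v)-\underline L(p)\le2\|\ell-\tilde\ell\|$. Therefore

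$$\|\ell-\tilde\ell\|\ge\delta(\ell)/2.\tag{1}$$

The next lemma supplies the proper component for both of our upper bounds.

**Lemma 6** *Suppose $\delta(\ell)<\infty$ and $\varepsilon>0$. There are a real-analytic strictly proper loss $\lambda:\mathring\Delta^n\to\mathbb R^n_+$ and a homeomorphism $\gamma:H\to\mathring\Delta^n$ such that, for all $v\in\mathcal V$ and $\theta\in H$, we have $\pi\lambda(\gamma(\theta))=\theta$ and*

$$\|\ell(v)-\lambda(\gamma(\theta))\|_\infty\le\frac{\delta(\ell)}2+\operatorname{osc}(\ell(v)-\theta)+\varepsilon.\tag{2}$$

The proof is in Appendix B.1.

### 4.1 Measurable Links

For measurable links, (1) is the only obstruction, whatever the dimension of the prediction space.

**Proposition 7** *Suppose $\mathcal V$ is a Polish space without isolated points and $\ell$ is continuous. If $P=\Delta^n$, suppose also that $\ell$ is bounded. Then*

$$\operatorname{dist}_B(\ell)=\delta(\ell)/2.$$

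**Proof** By (1) we need only the upper bound, and we may assume $\delta(\ell)<\infty$. Fix $\varepsilon>0$ and take $\lambda,\gamma$ from Lemma 6.

Let $\theta_1,\theta_2,\dots$ be a maximal $\varepsilon$-separated subset of $\pi\ell(\mathcal V)$ in the norm $\operatorname{osc}$. Each bounded set contains finitely many of these points. Let $\mathcal V_k$ be the set of $v$ for which $\theta_k$ is the first of the points nearest to $\pi\ell(v)$. These Borel sets partition $\mathcal V$, and $\operatorname{osc}(\ell(v)-\theta_k)\le\varepsilon$ on $\mathcal V_k$. Each $\mathcal V_k$ contains a nonempty open set, so it is uncountable.

Put $y_k:=\lambda(\gamma(\theta_k))$. Let $P_k$ be the set of $p\in P$ for which $k$ is the first index minimising $p\cdot y_k$. Since $y_j\ge0$,

$$p\cdot y_j\ge(\min_ip_i)\operatorname{osc}(\theta_j).$$

Near any point of $\mathring\Delta^n$, therefore, only finitely many indices compete for the minimum. If $\ell$ is bounded there are only finitely many indices in all. So the Borel sets $P_k$ partition $P$. By strict properness, $P_k$ contains a neighbourhood of $\gamma(\theta_k)$.

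Any two uncountable Borel subsets of Polish spaces are Borel isomorphic (Kechris, 1995, Theorem 15.6). Hence there is a Borel isomorphism $\psi:P\to\mathcal V$ with $\psi(P_k)=\mathcal V_k$ for all $k$. Define $\mu(p):=y_k+\varepsilon\ell^{\rm sq}(p)$ on $P_k$. This is a proper loss plus a strictly proper one, so it is strictly proper. By (2), $\|\ell-\mu\circ\psi^{-1}\|\le\delta(\ell)/2+4\varepsilon$. ∎

### 4.2 Continuous Links

A homeomorphic link on $\mathring\Delta^n$ forces $\mathcal V$ to be homeomorphic to $\mathbb R^d$, so we now take $\mathcal V=\mathbb R^d$. For an offset $a\in\mathbb R^n$ and $r>0$, let

$$E(a,r):=\{v:\operatorname{osc}(\ell(v)-a)<r\}.$$

These are the approximate equaliser predictions: their offset losses $\ell_i(v)-a_i$ are nearly the same for all labels. We say that a set *contracts in* a larger set if the inclusion is homotopic to a constant map, or if the first set is empty.

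**Definition 8** *The folding defect $\tau(\ell)$ is the infimum of those $t>0$ such that, for all $a\in\mathbb R^n$ and $r>0$, the set $E(a,t)$ is nonempty and $E(a,r)$ contracts in $E(a,r+t)$.*

Both defects are defined from $\ell$ alone, without reference to a link. Together they determine the distance up to a constant factor.

**Proposition 9** *For every $n\ge2$ there is a constant $C_n$ such that every continuous coercive loss $\ell:\mathbb R^{n-1}\to\mathbb R^n_+$ satisfies*

$$\max\Big\{\frac{\delta(\ell)}2,\frac{\tau(\ell)}4\Big\}\le\operatorname{dist}_C(\ell)\le\frac{\delta(\ell)}2+C_n\tau(\ell).$$

*The upper bound holds even if the proper component is required to be real-analytic.*

The proof needs the following lemma, which is proved in Appendix B.2.

**Lemma 10** *There is a constant $C_n$ with the following property. If $\ell:\mathbb R^d\to\mathbb R^n_+$ is continuous, $\pi\ell$ is coercive and $t>\tau(\ell)$, then some homeomorphism $h:\mathbb R^d\to H$ satisfies $\operatorname{osc}(\ell(v)-h(v))\le C_nt$ for all $v$.*

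**Proof (Proposition 9)** We use two observations about an arbitrary loss on $\mathbb R^d$.

(a) If $\ell$ is coercive and $\delta(\ell)<\infty$, then $\pi\ell$ is coercive. Indeed, $\min_i\ell_i(v)\le\delta(\ell)+\max_p\underline L(p)$, while $\max_i\ell_i(v)\to\infty$.

(b) If $\delta(\ell)=0$, then $\ell$ and $\pi\ell$ have the same level sets. Indeed, $\ell(u)=\ell(v)+c\mathbf 1$ with $c>0$ would prevent $u$ from being strongly admissible.

For the upper bound, assume both defects are finite. Take $t>\tau(\ell)$ and $\varepsilon>0$. By (a), Lemma 10 provides $h$, and Lemma 6 provides $\lambda$ and $\gamma$. With $\psi:=(\gamma\circ h)^{-1}$, inequality (2) gives

$$\|\ell-\lambda\circ\psi^{-1}\|\le\delta(\ell)/2+C_nt+\varepsilon.$$

For the lower bound, let $\tilde\ell$ be continuous and strictly proper composite, with $\|\ell-\tilde\ell\|=\varepsilon<\infty$. By (1), $\delta(\ell)\le2\varepsilon$. The loss $\tilde\ell$ is coercive and injective, and $\delta(\tilde\ell)=0$. By (a) and (b), $\pi\tilde\ell$ is coercive and injective. Its image is closed, and it is an open map by invariance of domain. It is therefore a homeomorphism onto $H$.

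Consequently the equaliser sets $\tilde E(a,r)$ of $\tilde\ell$ are homeomorphic to open balls. Since

$$E(a,r)\subseteq\tilde E(a,r+2\varepsilon)\subseteq E(a,r+4\varepsilon)$$

for all $r>0$, every $t>4\varepsilon$ meets the requirements of Definition 8. ∎

The two distances can be arbitrarily far apart. For $K>0$, let $\phi(v):=K(v^3-3v)$ and

$$\ell(v):=\big(\log(1+e^{-\phi(v)}),\ \log(1+e^{\phi(v)})\big).$$

This loss has the same image as logistic loss, so $\delta(\ell)=\operatorname{dist}_B(\ell)=0$ on $\mathring\Delta^2$. For $a=\ell(1)$, every $E(a,r)$ contains both $-2$ and $1$, but it contains $-1$ only when $r>4K$. Hence $\tau(\ell)\ge4K$ and $\operatorname{dist}_C(\ell)\ge K$.

## 5. Implications: Uniform Limits, Convexity and Admissibility

A nonempty compact subset of $\mathbb R^d$ is *cell-like* if it contracts in each of its neighbourhoods. Nonempty compact convex sets are cell-like. A compact polyhedron is a neighbourhood retract, so it is cell-like exactly when it is contractible.

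**Corollary 11** *A continuous coercive loss $\ell:\mathbb R^{n-1}\to\mathbb R^n_+$ has $\operatorname{dist}_C(\ell)=0$ if and only if every prediction is strongly admissible and every nonempty level set $\ell^{-1}(x)$ is cell-like.*

**Proof** Both statements imply $\delta(\ell)=0$, so assume this. By (a) and (b) above, $f:=\pi\ell$ is coercive and has the same level sets as $\ell$. By Proposition 9, it suffices to show that $\tau(\ell)=0$ exactly when the nonempty ones are cell-like.

Suppose $\tau(\ell)=0$ and $x\in\ell(\mathbb R^d)$. By coercivity, the sets $E(x,r)$ form a neighbourhood basis of $\ell^{-1}(x)$. Since $E(x,r)$ contracts in $E(x,2r)$ for every $r>0$, the level set is cell-like.

Conversely, suppose the nonempty level sets are cell-like. By (T3) of Appendix A, $f$ is onto and is a homotopy equivalence over each open ball. Every $E(a,r)$ is then nonempty and contractible, so $\tau(\ell)=0$. ∎

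In two common situations the topological condition holds automatically.

**Corollary 12** *Suppose $\ell:\mathbb R^{n-1}\to\mathbb R_+^n$ is continuous and coercive.*

1. *If every $\ell_i$ is convex and every prediction is admissible, then $\operatorname{dist}_C(\ell)=0$.*
2. *If $\pi\ell$ is locally injective, then $\operatorname{dist}_C(\ell)=\delta(\ell)/2$.*

**Proof** 1. The set $\ell(\mathbb R^d)+\mathbb R^n_+$ is convex, and by admissibility each $\ell(v)$ lies on its boundary. A supporting hyperplane there has a nonnegative normal, so $v$ is strongly admissible. The level set through $v$ equals $\{u:\ell(u)\le\ell(v)\}$, which is compact and convex. Apply Corollary 11.

2. We may assume $\delta(\ell)<\infty$. Then $\pi\ell$ is coercive, and it is a local homeomorphism by invariance of domain. It is thus a covering map of $H$, and hence a homeomorphism. So $\tau(\ell)=0$. ∎

As an illustration, consider the hinge loss of Crammer and Singer (2001),

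$$\ell_i(v)=\max\{0,\,1+\max_{j\ne i}v_j-v_i\},\qquad v\in H.$$

Williamson et al. (2016, §8.4) note that it has no representation. It is injective and coercive, because $\max_jv_j-v_i=\max\{0,\ell_i(v)-1\}$. Let $i$ and $j$ index the largest and second largest coordinates of $v$. Either $\ell_i(v)=0$, or $\ell_i(v)+\ell_j(v)$ takes its least possible value $2$. So $v$ is optimal for $e_i$ or for $(e_i+e_j)/2$. Corollary 11 gives $\operatorname{dist}_C(\ell)=0$, in agreement with the explicit smoothing of Zhang et al. (2009).

## 6. Undecidability for Continuous Links

Call a loss *semialgebraic* if its graph is given by a finite Boolean combination of polynomial inequalities with rational coefficients. A semialgebraic set has cardinality $\mathfrak c$ exactly when it has a non-isolated point. For semialgebraic losses, the conditions of Proposition 2 are therefore first-order statements about the reals, and so are decidable (Tarski, 1951). The same is true of $\Delta^n$-smoothness, $\Delta^n$-strict convexity and strong admissibility. The next result rules out every criterion of this kind for continuous links.

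**Proposition 13** *Fix $n\ge7$. Neither of the following questions is decidable for continuous, semialgebraic, piecewise quadratic losses.*

1. *Given $\ell:[-1,1]^{n-1}\to\mathbb R^n_+$, does it have a proper composite representation on $\Delta^n$ with a continuous link?*
2. *Given a coercive $\ell:\mathbb R^{n-1}\to\mathbb R^n_+$, is $\operatorname{dist}_C(\ell)=0$?*

The prediction space is fixed in both questions, so the difficulty lies entirely in the loss. Write $I:=[-1,1]$, and let $\kappa:\Delta^n\to I$ be the function $6p_1-3$ clipped to $I$.

**Lemma 14** *Suppose $d\ge6$. There are an undecidable set $J\subseteq\mathbb N$ and a computable sequence of rational piecewise linear maps $\phi_j:I^d\to I$ such that:*

1. *$\phi_j(v)=v_1$ on $\partial I^d$;*
2. *if $j\in J$, then $\phi_j\circ\psi=\kappa$ for some homeomorphism $\psi:\Delta^n\to I^d$; and*
3. *if $j\notin J$, then $\phi_j^{-1}(0)$ is not simply connected.*

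The proof is in Appendix B.3.

**Proof (Proposition 13)** 1. For $s\in I$, put $q:=(3+s)/6$ and $\beta(s):=((1-q)^2,q^2,\dots,q^2)$. The map $\beta$ is injective, and

$$p\cdot\beta(s)=(q-p_1)^2+p_1(1-p_1).$$

Hence $\beta\circ\kappa$ is proper. Let $\ell:=\beta\circ\phi_j$. If $j\in J$, Lemma 14 gives a continuous link.

Conversely, a continuous link is a homeomorphism, by compactness. If one exists, Lemma 3 shows that the level set $\phi_j^{-1}(0)$ of $\ell$ is homeomorphic to a convex set. Hence $j\in J$.

2. Extend $\phi_j$ to $\mathbb R^d$ by $\phi_j(v):=v_1$ outside $I^d$. Put $\rho(v):=\max\{0,\|v\|_\infty-1\}$ and

$$F(v):=\big(\phi_j(v),\rho(v)v_2,\dots,\rho(v)v_d\big),$$

$$\ell(v):=(F(v),0)-\min\{F_1(v),\dots,F_d(v),0\}\,\mathbf 1.$$

This loss is continuous, coercive and piecewise quadratic. Every $\ell(v)$ has a zero coordinate, so every prediction is strongly admissible. Since $F_i=\ell_i-\ell_n$, the level sets of $\ell$ are those of $F$.

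The map $F$ sends $I^d$ into the segment $I\times\{0\}$, and sends the complement of $I^d$ off that segment. It is injective on the complement. To see this, fix $v_1$: there $F$ preserves the direction of $(v_2,\dots,v_d)$ and transforms its sup norm by a strictly increasing function.

The nonempty level sets are therefore single points and the polyhedra $\phi_j^{-1}(s)\cap I^d$. By Lemma 14, they are all contractible exactly when $j\in J$. Corollary 11 completes the proof. ∎

## 7. Conclusions

Whether a loss is proper composite depends on its parametrisation as well as on its image, and the answer changes with the regularity required of the link. The main contributions are:

- an exact existence criterion for arbitrary losses (Proposition 2);
- the exact distance to strictly proper composite losses with measurable links (Proposition 7);
- matching linear bounds for continuous links and coercive losses, and the resulting description of uniform limits (Proposition 9 and Corollary 11);
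- undecidability of exact and approximate representability with continuous links for $n\ge7$ (Proposition 13).

Some questions remain. Our proof gives no explicit value for $C_n$, and we do not know whether it can be independent of $n$. Proposition 9 does not cover non-coercive losses. Proposition 13 leaves open the case of fewer than seven classes.

## Appendix A. Results from Topology

A continuous map $f:X\to Y$ into a metric space is an *$\eta$-equivalence* if there are a continuous $g:Y\to X$ and homotopies $fg\simeq\mathrm{id}_Y$ and $gf\simeq\mathrm{id}_X$ with the following property. The path of each point under the first homotopy has diameter at most $\eta$, and so does the image under $f$ of the path of each point under the second.

**(T1) $\alpha$-approximation.** For every $d\ge1$ and $\alpha>0$ there is $\eta>0$ such that each $\eta$-equivalence from the round sphere $S^d$ to itself is uniformly within $\alpha$ of a homeomorphism.

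This is due to Chapman and Ferry (1979) for $d\ge5$, to Ferry and Weinberger (1991) for $d=4$, and to Jakobsche (1983, 1988) for $d=2,3$. The case $d=3$ uses the Poincaré conjecture, proved by Perelman, and the case $d=1$ is elementary. Lytchak and Nagano (2022, Theorem 4.7) state the result for all dimensions.

**(T2) Deformation of embeddings.** Let $O\subset\mathbb R^d$ be bounded and open, let $C\subset O$ be compact, and let $\varepsilon>0$. There is $\eta>0$ such that each open embedding $O\to\mathbb R^d$ within $\eta$ of the inclusion agrees on $C$ with a homeomorphism of $\mathbb R^d$ within $\varepsilon$ of the identity.

See Edwards and Kirby (1971, Theorem 5.1) and Kapovitch (2007, Lemma 4.7). The latter gives an open embedding of $O$ that is the identity off a compact subset. Its extension by the identity is a coercive local homeomorphism of $\mathbb R^d$, and hence a homeomorphism.

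**(T3) Cell-like maps.** Let $f:\mathbb R^d\to\mathbb R^d$ be continuous and coercive, with all nonempty level sets cell-like. Then $f$ is onto, and $f:f^{-1}(U)\to U$ is a homotopy equivalence for every open $U$.

For surjective $f$ this is due to Lacher (1969, Theorem 1.2). For surjectivity, extend $f$ to $S^d$. By the Vietoris–Begle theorem, its image has $d$th Čech cohomology $\mathbb Z$. By Alexander duality, the only such compact subset of $S^d$ is $S^d$ itself.

**(T4) Homology spheres.** Here PL means piecewise linear. For each $k\ge5$ there is a computable sequence of triangulated closed PL $k$-manifolds, each with the integral homology of $S^k$, for which simple connectivity is undecidable (Novikov; see Volodin et al., 1974, §10). Every such manifold bounds a compact contractible PL manifold (Kervaire, 1969).

**(T5) PL balls and spheres.** We use the following facts; see Rourke and Sanderson (1972).

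- A simply connected PL homology sphere of dimension at least 5 is a PL sphere.
- A compact contractible PL manifold of dimension at least 6 with simply connected boundary is a PL ball.
- The closure of the complement of a PL $k$-ball in a PL $k$-sphere is a PL ball.

It follows by coning that a PL homeomorphism between $(k-1)$-balls in the boundaries of two PL $k$-balls extends to the $k$-balls.

## Appendix B. Deferred Proofs

### B.1 Proof of Lemma 6

Write $\delta=\delta(\ell)$ and define

$$D(x):=\min_{p\in\Delta^n}\big(p\cdot x-\underline L(p)\big),\qquad x\in\mathbb R^n.$$

Directly from this definition,

$$0\le D(\ell(v))\le\delta,\qquad D(x)\le\min_ix_i,\qquad \min_i(x_i-y_i)\le D(x)-D(y)\le\max_i(x_i-y_i).\tag{3}$$

Triangulate $\Delta^n$ so that $\underline L$ varies by at most $\varepsilon/2$ on each simplex. Let $A$ be the vertex set, which contains every $e_i$. Writing each $p$ as a convex combination of the vertices of its simplex gives

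$$D(x)\le\min_{a\in A}\big(a\cdot x-\underline L(a)\big)\le D(x)+\varepsilon/2.$$

Choose $T>0$ with $T\log|A|\le\varepsilon/2$ and put

$$\tilde D(x):=-\frac\varepsilon2-T\log\sum_{a\in A}\exp\Big(-\frac{a\cdot x-\underline L(a)}T\Big).$$

Then $D-\varepsilon\le\tilde D\le D$. The gradient $\gamma:=\nabla\tilde D$ is the mean of a distribution with full support on $A$, so it lies in $\mathring\Delta^n$. The Hessian is $-1/T$ times the covariance of that distribution, so it is negative definite on $H$.

Fix $p\in\mathring\Delta^n$. The function $\theta\mapsto p\cdot\theta-\tilde D(\theta)$ is strictly convex on $H$. By (3) it is at least $(\min_ip_i)\operatorname{osc}(\theta)$. It therefore has exactly one critical point, which is its minimiser. Since $p-\gamma(\theta)\in H$, criticality means $\gamma(\theta)=p$. Thus $\gamma:H\to\mathring\Delta^n$ is bijective, and its inverse is analytic by the inverse function theorem.

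Define $\lambda$ by

$$\lambda(\gamma(\theta)):=\theta+\big(\delta/2-\tilde D(\theta)\big)\mathbf 1.$$

It is nonnegative by (3), and strictly proper by the preceding paragraph. Finally, for $x=\ell(v)$,

$$x-\lambda(\gamma(\theta))=\big[x-\theta-(D(x)-D(\theta))\mathbf 1\big]+\big(D(x)-\delta/2\big)\mathbf 1+\big(\tilde D(\theta)-D(\theta)\big)\mathbf 1.$$

The three terms have sup norms at most $\operatorname{osc}(x-\theta)$, $\delta/2$ and $\varepsilon$ respectively. ∎

### B.2 Proof of Lemma 10

Step 1 is the usual extension over skeleta, as in Petersen (1990). Steps 2–4 derive a Euclidean version of (T1) with a linear bound, by the gluing method of Cheeger and Kister (1970) and Perelman (see Kapovitch, 2007). Statements of this type are familiar in controlled topology. We give the details because we need one constant on all of $\mathbb R^d$, in every dimension.

**Step 1: $f:=\pi\ell$ is a $(16d+10)t$-equivalence in the norm $\operatorname{osc}$.**

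Let $X$ be a locally finite polyhedral complex of dimension $m$. Let $u:X\to H$ be continuous, and suppose it sends each cell to a set of diameter at most $t$. Let $w$ be a continuous map from a subcomplex to $\mathbb R^d$ with $\operatorname{osc}(fw-u)\le s$, where $s\ge t$. We claim that $w$ extends to $X$ with $\operatorname{osc}(fw-u)\le s+4mt$.

Send each new vertex $x$ to a point of $E(u(x),t)$. Suppose $w$ is defined on the boundary of a cell $\sigma$, with error at most $s'$ there, and pick $\theta\in u(\sigma)$. Then $w(\partial\sigma)\subseteq E(\theta,s'+2t)$, which contracts in $E(\theta,s'+3t)$. So $w$ extends over $\sigma$ with error at most $s'+4t$. Induction on dimension proves the claim.

Apply the claim to a fine triangulation of $H$, with $u$ the identity and the subcomplex empty. We obtain $g:H\to\mathbb R^d$ with $\operatorname{osc}(fg-\mathrm{id})\le(4d+1)t$. Straight lines give the homotopy $fg\simeq\mathrm{id}$.

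Next, triangulate $\mathbb R^d$ so that the image under $f$ of each simplex has diameter at most $t$. Apply the claim to $X=\mathbb R^d\times[0,1]$, with

$$u(v,\xi)=f(v),\qquad w(v,0)=v,\qquad w(v,1)=gf(v).$$

This gives a homotopy $\mathrm{id}\simeq gf$ along which $f$ stays within $(8d+5)t$ of its initial value, as required.

Now identify $H$ linearly with $\mathbb R^d$, and use the sup norm $|\cdot|$ there. This changes constants by factors depending only on $n$. Let $Q(z,r)$ be the open cube with centre $z$ and radius $r$. In Steps 2 and 3, $f$ denotes an arbitrary coercive $\eta$-equivalence $\mathbb R^d\to\mathbb R^d$.

**Step 2: local approximation.**

View $S^d$ as $\mathbb R^d\cup\{\infty\}$ and put $f(\infty):=\infty$. We show that for each $\varepsilon_0>0$ there is $\eta>0$, independent of $f$ and $z$, for which the following holds.

> ($*$) For each $z\in\mathbb R^d$ there is a homeomorphism $h_z$ of $S^d$ such that, whenever $f(v)$ or $h_z(v)$ lies in $Q(z,6)$, both are finite and $|f(v)-h_z(v)|\le\varepsilon_0$.

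Translating $f$ reduces this to $z=0$. Because $f$ is coercive and the paths have bounded diameter, the homotopy inverse and both homotopies tend to infinity at infinity, uniformly in time. They therefore extend to $S^d$. Inverse stereographic projection is Lipschitz, so the extended $f$ is a $c\eta$-equivalence of the round sphere, where $c$ depends only on $d$.

Choose $\alpha$ so that every point within round distance $\alpha$ of a point $x\in Q(0,6)$ is finite and within $\varepsilon_0$ of $x$. Then (T1) gives ($*$) for all sufficiently small $\eta$.

**Step 3: gluing.**

We show that, for some $\eta$ depending only on $d$, the map $f$ is within $1/4$ of a homeomorphism.

Let $Z_1,\dots,Z_m$, with $m=10^d$, be the cosets of $10\mathbb Z^d$ in $\mathbb Z^d$. Fix radii $2=r_0>r_1>\dots>r_m=1$ and define

$$U_j:=\bigcup_{i\le j}\bigcup_{z\in Z_i}Q(z,r_j)\quad(0\le j\le m),\qquad U_j':=\bigcup_{i\le j}\bigcup_{z\in Z_i}Q(z,r_{j+1})\quad(0\le j<m).$$

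Then $U_0=\emptyset$ and $U_m=\mathbb R^d$. For $z\in Z_{j+1}$, let $C_z$ be the closure of $U_j'\cap Q(z,3)$. It is a compact subset of $O_z:=U_j\cap Q(z,4)$. For fixed $j$, the pairs $(O_z,C_z)$ are translates of one another, so (T2) applies to all of them with the same constants.

Put $\varepsilon_m:=1/4$. For $j=m-1,\dots,0$, use (T2) to choose $\varepsilon_j\in(0,\varepsilon_{j+1}/2]$ with the following property. For $z\in Z_{j+1}$, every open embedding of $O_z$ within $2\varepsilon_j$ of the inclusion agrees on $C_z$ with a homeomorphism of $\mathbb R^d$ within $\varepsilon_{j+1}/2$ of the identity. Take $\eta$ from Step 2 for this $\varepsilon_0$.

We construct continuous injections $G_j:U_j\to\mathbb R^d$ with $|fG_j-\mathrm{id}|\le\varepsilon_j$, starting from the empty map. Suppose $G_j$ is given, and let $z\in Z_{j+1}$. Since $fG_j(O_z)\subseteq Q(z,6)$, statement ($*$) shows that $h_zG_j$ is within $2\varepsilon_j$ of the inclusion on $O_z$. It is an open embedding by invariance of domain. Let $k_z$ be a homeomorphism within $\varepsilon_{j+1}/2$ of the identity that agrees with it on $C_z$. Define

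$$G_{j+1}:=G_j\ \text{ on }U_j',\qquad G_{j+1}:=h_z^{-1}k_z\ \text{ on }Q(z,r_{j+1}),\quad z\in Z_{j+1}.$$

The new cubes are disjoint, and each meets $U_j'$ inside $C_z$. So $G_{j+1}$ is well defined and continuous on $U_{j+1}$. For $x$ in a new cube, $k_z(x)\in Q(z,6)$. By ($*$), the point $G_{j+1}(x)$ is finite and

$$|fG_{j+1}(x)-x|\le\varepsilon_0+\varepsilon_{j+1}/2\le\varepsilon_{j+1}.$$

To check injectivity, suppose $G_{j+1}(x)=G_{j+1}(y)$. Then $|x-y|\le1/2$. Either both points lie in $U_j'$, or both lie in $U_{j+1}\cap Q(z,3)$ for some $z\in Z_{j+1}$. On these sets $G_{j+1}$ equals $G_j$ and $h_z^{-1}k_z$ respectively, so $x=y$.

The final map $G_m$ is a continuous injection of $\mathbb R^d$ with $|fG_m-\mathrm{id}|\le1/4$. This bound makes it coercive, so its image is closed. It is open by invariance of domain, and so is a homeomorphism. Its inverse is within $1/4$ of $f$.

**Step 4: scaling.**

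If $f$ is a coercive $s$-equivalence, then $(\eta/s)f$ is a coercive $\eta$-equivalence. By Step 3, $f$ is within $s/(4\eta)$ of a homeomorphism. By Step 1, this applies to $\pi\ell$ with $s$ equal to $t$ times a constant depending only on $n$. ∎

### B.3 Proof of Lemma 14

Take the sequence $(M_j)$ from (T4) with $k=d-1$, and let $J$ be the set of indices for which $M_j$ is simply connected. Fix $M=M_j$ and a top-dimensional simplex $\sigma$ of $M$. Let $M^\circ$ be the closure of $M\setminus\sigma$. By van Kampen's theorem, $M^\circ$ and $M$ have the same fundamental group.

*Construction.* Let $W_-$ and $W_+$ be copies of a compact contractible PL manifold $W$ with boundary $M$. Attach them to the two ends of $I\times M$. The resulting closed manifold is simply connected by van Kampen's theorem, and is a homology sphere by the Mayer–Vietoris sequence. By (T5) it is a PL $d$-sphere. Removing the interior of $I\times\sigma$ leaves a PL ball

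$$X=W_-\cup(I\times M^\circ)\cup W_+,\qquad \partial X=\partial(I\times\sigma).$$

Let $\Phi:X\to I$ equal $\pm1$ on $W_\pm$, and equal the first coordinate on $I\times M^\circ$.

A PL homeomorphism $I^{d-1}\to\sigma$ induces a PL homeomorphism $\omega:\partial I^d\to\partial X$ that preserves the first coordinate. Take any PL homeomorphism $\chi:I^d\to X$. After precomposing it with the cone on $\chi^{-1}\omega$, we may assume that it extends $\omega$. Put $\phi_j:=\Phi\circ\chi$. Property 1 holds by construction. Property 3 holds because $\phi_j^{-1}(0)$ is homeomorphic to $M^\circ$.

*Property 2.* Suppose $j\in J$. By (T5), $M^\circ$ and $W_\pm$ are PL balls. Identify the slab $\{p\in\Delta^n:\frac13\le p_1\le\frac23\}$ with $I\times\Delta^{n-1}$ by the homeomorphism

$$p\mapsto\Big(\kappa(p),\frac{(p_2,\dots,p_n)}{1-p_1}\Big).$$

A PL homeomorphism $\Delta^{n-1}\to M^\circ$ then identifies the slab with $I\times M^\circ$.

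The two remaining pieces of $\Delta^n$ are convex polytopes. Each meets the slab in a facet, on which the identification is PL. By (T5), the identification extends to homeomorphisms of these polytopes onto $W_-$ and $W_+$. We obtain a homeomorphism $\Psi:\Delta^n\to X$ with $\Phi\circ\Psi=\kappa$. Take $\psi:=\chi^{-1}\circ\Psi$.

*Computability.* Contractibility of a finite complex has a finite certificate, by simplicial approximation. Two finite complexes are PL homeomorphic exactly when they are related by finitely many stellar subdivisions and their inverses (the Alexander–Newman theorem; see Lickorish, 1999). Performed at barycentres, these moves give a rational PL homeomorphism. Applied to the links of vertices, they also certify that a complex is a PL manifold.

So $W$, its identification along the boundary with $M$, and $\chi$ can all be found by exhaustive search. Each search terminates because the object sought exists. The remaining operations are explicit and preserve rationality. ∎
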